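\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Hom}{Hom}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{\bf Least Squares over Switching Networks of Unknown Size:\\ Smooth, Uniformly Exponential Solvers Need\\ Messages of Quadratic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a network knows one equation of a linear system in $m$ unknowns, and all nodes are to compute a least squares solution. On a fixed graph, flows of Arrow-Hurwicz-Uzawa type do this exponentially fast by exchanging $2m$ numbers, without knowing the size of the network. We determine the cost of such a guarantee when the graph switches. We consider arbitrary anonymous, time-invariant $C^2$ protocols whose states converge exponentially, with correct estimates, on switching rings of every size and for data of every rank. Convergence must be uniform on compact sets of constant-rank data and reachable states, including states reached while the network was partitioned. We prove that the states and messages of every such protocol have dimension at least $\lfloor (m+1)^2/4\rfloor$. If the limit messages are continuous in the data, the least possible message dimension is exactly $m(m+3)/2$, so averaging the normal equations is optimal. For anonymous linear time-invariant protocols with $m\ge2$, no finite dimension suffices. This holds even if the state is only required to converge, the matrix has full column rank, and the graph is always a connected ring. The results hold in continuous time for every prescribed dwell time, and in discrete time when the graph may change at every step.
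\end{abstract}

Keywords: Distributed Algorithms; Linear Equations; Least Squares; Switching Networks; Lower Bounds.

\section{Introduction}

In network estimation and data fitting, the equations of a linear system are often held by different nodes. A distributed solver is most useful when it is exact, converges exponentially, sends short messages, tolerates changes of topology, and needs no tuning to the network. For consistent equations in $m$ unknowns, these goals are compatible. The projection methods of \cite{mou,shi} meet all of them with messages of dimension $m$.

For least squares, they are compatible as long as the graph is fixed. Liu, Lageman, Anderson and Shi \cite{llas} studied an Arrow-Hurwicz-Uzawa (A-H-U) flow with $2m$ states per node and related its convergence to the Laplacian eigenvectors. The flows of \cite{wangelia,cortes} add a damping term and work on every connected graph, and discrete-time solvers of the same dimension are given in \cite{wzmc,yang}. The monograph \cite{book} surveys such flows. The simulations in the arXiv version of \cite{llas} also exposed a difficulty. When two connected graphs alternate, the A-H-U flow keeps oscillating even at low switching frequency, although it converges on either graph alone. As noted there, the dwell-time theorem of \cite{morse} does not apply, because each mode is only marginally stable.

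Three standard methods recover exactness under switching, and each gives up another goal. A diminishing gain \cite{llou} loses the exponential rate. Gradient tracking \cite{diging} keeps the rate, but its guarantee requires a step size chosen from bounds on the network. Averaging the normal equations \cite{xbl} needs no tuning, but sends $m(m+3)/2$ numbers. The absence of an exponential least squares solver with $m$-dimensional messages for time-varying directed graphs was pointed out in \cite[Section 6.4]{lmnb}. Extending a tuning-free solver to time-varying graphs was left as a problem in \cite{wzmc}.

This paper shows that the trade-off is forced for time-invariant protocols run by anonymous nodes, even on undirected rings. The contributions are as follows.
\begin{itemize}
\item We consider arbitrary $C^2$ protocols whose states converge exponentially on switching rings of all sizes, with correct estimates for data of every rank. Convergence must be locally uniform and must resume after a temporary partition (Definition \ref{def}). Their states and messages have dimension at least $\lfloor (m+1)^2/4\rfloor$. In this class, messages of dimension $m$ are thus impossible for $m\ge3$, and messages of dimension $2m$ for $m\ge7$.
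\item Among these protocols, those whose limit messages are continuous in the data have minimum message dimension exactly $m(m+3)/2$. This is the number of distinct entries in the normal equations.
\item For $m\ge2$, no linear protocol of any finite dimension has convergent states and correct estimates on switching rings of all sizes. This needs neither partitions, rank deficiency, nor a rate assumption. In continuous time, no size-independent dwell time removes the obstruction.
\end{itemize}

Section \ref{sec:problem} defines the protocols and compares the problem with earlier lower bounds. Section \ref{sec:cont} states and proves the continuous-time results, and Section \ref{sec:disc} treats discrete time. Section \ref{sec:further} considers nodes with several equations and discusses the hypotheses. Section \ref{sec:concl} concludes.

\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equation}

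Let $H\in\R^{N\times m}$ have rows $h_1^\top,\dots,h_N^\top$, and let $z\in\R^N$. The least squares solutions of $Hy=z$ form the affine space
\[
\cY(H,z)=\{y\in\R^m: H^\top Hy=H^\top z\}=H^\dagger z+\ker H,
\]
where $H^\dagger$ is the Moore--Penrose inverse. Node $i$ holds the equation $a_i=(h_i,z_i)$.

\subsection{Network}

We use only undirected graphs on $\{1,\dots,N\}$ in which every node has two neighbors. A connected graph of this kind is a \emph{ring}. Lower bounds for these graphs apply to protocols designed for any larger class.

Fix a dwell time $\tau>0$, which may be arbitrarily large and known to the designer. A \emph{word} is a finite, possibly empty, sequence of graphs, each held for a time of at least $\tau$. It is a \emph{ring word} if all its graphs are rings. A \emph{ring signal} is a ring word followed by the endless repetition of a nonempty ring word. The signal is \emph{periodic} if the first word is empty.

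\subsection{Distributed Flows}

A \emph{protocol} gives node $i$ a state $s_i\in\R^d$ and a message $w_i\in\R^p$, governed by
\begin{equation}\label{eq:flow}
s_i(0)=\phi(a_i),\qquad w_i=\mu(a_i,s_i),\qquad
\dot s_i=f\big(a_i,s_i;(a_j,w_j),(a_{j'},w_{j'})\big).
\end{equation}
Here $j,j'$ are the current neighbors of $i$. The maps $\phi,\mu,f$ are $C^2$ and independent of $i$, $t$ and $N$, and $f$ is symmetric in the two neighbors. The estimate $x_i\in\R^m$ consists of the first $m$ coordinates of $s_i$. Each node sees its neighbors' equations free of charge, which only strengthens the lower bounds.

Let $\cR(H,z)$ be the set of network states $s=(s_1,\dots,s_N)$ reached from the initial state at the end of some word. The graphs of this word need not be connected.

\begin{defn}\label{def}
A protocol is a \emph{universal solver} if the following holds. Take any $N\ge3$, any periodic ring signal, and any compact set $\mathcal C$ of triples $(H,z,s)$ on which $\rank H$ is constant. Then there are $C,\lambda>0$ such that, for every triple in $\mathcal C$ with $s\in\cR(H,z)$, the solution starting from $s$ exists for all $t\ge0$, has a limit, and satisfies
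\begin{equation}\label{eq:exp}
\|s(t)-s(\infty)\|\le Ce^{-\lambda t},\qquad x_i(\infty)\in\cY(H,z),\quad i=1,\dots,N.
\end{equation}
\end{defn}

The constants may depend in any way on $N$, the signal and $\mathcal C$. In particular, the rate may deteriorate with the size of the network and with the smallest positive singular value of $H$.

Property (\ref{eq:exp}) extends to $s$ in the closure $\overline{\cR}(H,z)$. To see this, enlarge $\mathcal C$ by a unit ball in the variable $s$. Solutions from reachable states near $s$ then stay in one bounded set and converge uniformly, so (\ref{eq:exp}) passes to the limit by continuous dependence. The same argument shows that ring words map $\overline{\cR}(H,z)$ into itself.

\subsection{Discussions}

\subsubsection{Relation to A-H-U and Gradient Tracking Flows}

A \emph{linear protocol} of range $R\ge1$ is an anonymous time-invariant rule of the following form. The derivative $\dot s_i$ is a linear function of the $s_j$ and $z_j$ at nodes within distance $R$ of $i$ on the current ring. Its coefficients are arbitrary functions of the rows $h_j$ at those nodes. The initial state is $s_i(0)=z_i\phi(h_i)$, with $\phi$ arbitrary. Again, nothing depends on $N$.

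An example with $R=1$ is
\[
\dot x_i=-h_i(h_i^\top x_i-z_i)-\sum_{j\sim i}\big(v_i-v_j+\alpha(x_i-x_j)\big),\qquad
\dot v_i=\sum_{j\sim i}(x_i-x_j).
\]
This is the A-H-U flow of \cite{llas} for $\alpha=0$ and the flow of \cite{wangelia,cortes} for $\alpha>0$. Its equilibrium depends on the graph, which explains its failure under switching. Gradient tracking with a fixed step size, started at $x_i=0$, is also a linear protocol, and its equilibrium is the same on all graphs. A general obstruction must therefore come from stability as well as from the location of equilibria.

\subsubsection{Relation to Earlier Lower Bounds}

The bounds in \cite{svl,kovalev} limit the rates of first-order methods on time-varying graphs, and \cite{quli} excludes linear convergence for a class of methods containing distributed gradient descent. Quadratic lower bounds are known for the memory of one-pass regression \cite{dks} and for the total number of bits needed to solve linear systems \cite{vww}. These do not bound the dimension of a message that is exchanged indefinitely. On a fixed graph, that dimension can be $2m$. The closest analogue of our linear result is the scale fragility of \cite{tegling}, where high-order consensus laws lose stability on large fixed graphs.

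Several tools below are borrowed. Covering and gluing arguments are standard for anonymous networks \cite{angluin,hot}. Bounding the dimension of a message space by a family of inputs that it must distinguish goes back to \cite{mount,abelson}. Linearization was used to obtain lower bounds for smooth averaging algorithms in \cite{ot}. The main new ingredient is Lemma \ref{lem:main}.

\section{Continuous Flows}\label{sec:cont}

\subsection{Dimension Result}

\begin{thm}\label{thm:1}
Let $m\ge1$ and $\tau>0$.
\begin{enumerate}[(i)]
\item Every universal solver satisfies $\min\{d,p\}\ge\lfloor (m+1)^2/4\rfloor$.
\item Suppose in addition that, on each fixed ring, the limit messages $w_i(\infty)$ of (\ref{eq:flow}) are continuous in $(H,z)$. Then $p\ge m(m+3)/2$.
\item There is a universal solver with continuous limit messages, $p=m(m+3)/2$ and $d=m(m+5)/2$.
\end{enumerate}
\end{thm}

The lower bounds rest on a structural fact. Given a list of equations $a=(a_1,\dots,a_n)$ with $n\ge2$, its \emph{mirrored ring} has $2n$ nodes holding, in order,
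\[
a_1,a_2,\dots,a_n,a_n,\dots,a_2,a_1.
\]
Let $\theta(a)$ be the limit message of the first node when the protocol runs on this fixed ring. Write $\cY(a)$ for the least squares solution set of the list.

\begin{prop}\label{prop:message}
For a universal solver, $a_1=a_1'$ and $\theta(a)=\theta(a')$ imply $\cY(a)=\cY(a')$.
\end{prop}

Thus a node must transmit the whole solution set, although it is asked to compute only one point of it. Proposition \ref{prop:message} is proved in Section \ref{sec:nonlinear}.

\medskip
\noindent{\em Proof of Theorem \ref{thm:1}.}
(i). Put $r=\lceil m/2\rceil$. For $Y\in\R^{r\times(m-r)}$ and $z\in\R^r$, take the list consisting of $a_1=(0,0)$ and the $r$ equations $[I_r\ \,Y]\,y=z$. Different pairs $(Y,z)$ give different solution sets, so $\theta$ is injective in $(Y,z)$. The limit state of the first node determines $\theta$, so it is injective as well. Both maps are continuous, because the rank is constant and convergence is uniform on compact sets. By invariance of domain, a continuous injection from $\R^n$ to $\R^{n'}$ requires $n'\ge n$. Hence $d$ and $p$ are at least $r(m+1-r)=\lfloor (m+1)^2/4\rfloor$.

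(ii). The pairs $(Z,y)$ with $Z\in\R^{m\times m}$ symmetric, $y\in\R^m$ and $\|Z\|_F^2+\|y\|^2=1$ form a sphere of dimension $m(m+3)/2-1$. Let $Z_+$ be the positive part of $Z$. To $(Z,y)$ assign the list consisting of $a_1=(0,0)$ and the $m$ equations with
\[
H=Z_++\|y\|I_m,\qquad z=Hy.
\]
This assignment is continuous, and antipodal points have different solution sets. Indeed, if $y\ne0$, the sets are $\{y\}$ and $\{-y\}$. If $y=0$, they are $\ker Z_+$ and $\ker(-Z)_+$, which differ because $Z\ne0$.

The Borsuk--Ulam theorem says that a continuous map from the $n$-sphere to $\R^p$ with $p\le n$ takes equal values at some antipodal pair. By Proposition \ref{prop:message}, $\theta$ does not. Therefore $p\ge m(m+3)/2$.

(iii). We average the normal equations, as in \cite{xbl}. The message consists of a symmetric matrix $Q_i$ and a vector $q_i$, and
\begin{equation}\label{eq:normal}
\dot Q_i=\sum_{j\sim i}(Q_j-Q_i),\qquad
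\dot q_i=\sum_{j\sim i}(q_j-q_i),\qquad
\dot x_i=q_i-Q_ix_i,
\end{equation}
with $Q_i(0)=h_ih_i^\top$, $q_i(0)=z_ih_i$ and $x_i(0)=0$. At every reachable state, the averages of the $Q_i$ and $q_i$ are $\bar Q=H^\top H/N$ and $\bar q=H^\top z/N$. Moreover, $x_i$, $q_i$ and the range of $Q_i$ lie in the row space of $H$.

On connected graphs, $(Q_i,q_i)\to(\bar Q,\bar q)$ at an exponential rate depending only on $N$. This limit is continuous in the data. The error $\delta_i=x_i-H^\dagger z$ lies in the row space and satisfies
\[
\dot\delta_i=-\bar Q\delta_i+(\bar Q-Q_i)(\delta_i+H^\dagger z)+(q_i-\bar q).
\]
On a compact set of constant-rank data, $H^\dagger z$ is bounded and the smallest positive eigenvalue of $\bar Q$ is bounded below. Gr\"onwall's inequality gives (\ref{eq:exp}). \hfill$\square$

\subsection{Infeasibility of Linear Flows}

\begin{thm}\label{thm:2}
Let $m\ge2$ and $\tau>0$, and fix a basis of $\R^m$. For every linear protocol, of any finite dimension and range, there exist $N$, a matrix $H$ of rank $m$ with rows from this basis, a vector $z$, and a ring signal, for which either the state does not converge or $x_i(\infty)\ne H^\dagger z$ for some $i$.
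\end{thm}

Both this theorem and Proposition \ref{prop:message} reduce to a statement about networks assembled from two types of \emph{units}, $A$ and $B$. In the applications, a unit is a path of nodes.

Let $X=X_A\oplus X_B$ be a finite-dimensional real space with projections $P_A,P_B$, and write $e_A=P_Ae$, $e_B=P_Be$. Let $F,G^+,G^-$ be linear maps of $X$, with $F$ commuting with the projections. A \emph{population} is a finite set $S$ of units, each with a type $c(i)\in\{A,B\}$ and a state $\xi_i\in X_{c(i)}$. A permutation $\pi$ of $S$ defines the system $\dot\xi=M_\pi\xi$, where
\begin{equation}\label{eq:M}
(M_\pi\xi)_i=F\xi_i+P_{c(i)}\big(G^+\xi_{\pi(i)}+G^-\xi_{\pi^{-1}(i)}\big).
\end{equation}
Words and ring signals are defined as before, with permutations in place of graphs. A ring is now a permutation with a single cycle.

We denote the numbers of $A$-units and $B$-units by $k$ and $l$, and call the population \emph{large} if $k,l\ge7$. The state equal to $u$ at unit $i$ and zero elsewhere is written $u_{[i]}$.

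\begin{lem}\label{lem:main}
There are no vector $\iota\in X_B$ and linear functional $o$ on $X_B$ with the following property. In every large population, under every ring signal, and for every $B$-unit $i$, the solution starting from $\iota_{[i]}$ converges, and $o(\xi_j(t))\to1/l$ at every $B$-unit $j$.
\end{lem}

In other words, the $B$-units cannot average their values while the $A$-units merely relay.

\medskip
\noindent{\em Proof of Theorem \ref{thm:2}.}
Let the basis be $h^{(1)},\dots,h^{(m)}$, and choose $v$ with $h^{(1)\top}v=0$ and $h^{(2)\top}v=1$. An $A$-unit is a path of $R$ nodes with row $h^{(1)}$. A $B$-unit is a path with rows $h^{(2)},\dots,h^{(m)}$, extended at each end by $R$ nodes with row $h^{(1)}$. Given a ring $\pi$, join the last node of unit $i$ to the first node of unit $\pi(i)$.

Give each $B$-unit an additional constant state coordinate $\zeta$, and let its nodes have right-hand sides $z_j=\zeta h_j^\top v$. In the $A$-units put $z_j=0$. Outside its own unit, a node sees only nodes of adjacent units, all with row $h^{(1)}$. The dynamics therefore have the form (\ref{eq:M}).

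Take $\zeta=1$ in one $B$-unit and $\zeta=0$ in the others. The initial state is then $\iota_{[i]}$ for a fixed $\iota$, and $H^\dagger z=v/l$. Let $o$ be $h^{(2)\top}x$, evaluated at the first node of a $B$-unit. A protocol that succeeded on all these instances would contradict Lemma \ref{lem:main}. \hfill$\square$

\subsection{Averaging through Relays}

We now prove Lemma \ref{lem:main}. After normalization, the required output is $1/r$, where $r=l/k$. We show that switching realizes an operator that generates the Taylor coefficients in $r$ of an equilibrium. Stability bounds the spectral radius of this operator independently of $r$, and this is incompatible with the pole at $r=0$.

\medskip
\noindent{\em Proof of Lemma \ref{lem:main}.}
Suppose that $\iota$ and $o$ exist. Let $\cA$ be the algebra generated by $P_A,P_B,F,G^+,G^-$. Restricting to an invariant subspace, we may assume $X=\cA\iota$. A \emph{relabeling} is a type-preserving permutation of the units, acting on states.

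\medskip
\noindent Step 1. We construct a conserved quantity.

In a large population, call a state \emph{null} if, under every ring signal, the solution from it converges and $o(\xi_j(t))\to0$ at all $B$-units. The null states form a subspace $\cZ$. It is invariant under relabelings, and under $e^{tM_\pi}$ for rings $\pi$ and $t\ge\tau$. It contains $\iota_{[i]}-\iota_{[j]}$, and also $e^{tM_\pi}\iota_{[i]}-\iota_{[i]}$ for $t\ge\tau$. An analytic curve that lies in a subspace for $t\ge\tau$ lies in it for all $t$. Differentiating at $t=0$ gives
\begin{equation}\label{eq:null}
M_\pi\cZ\subset\cZ,\qquad M_\pi\iota_{[i]}\in\cZ\qquad\text{for every ring }\pi.
\end{equation}

Write $\Sigma\xi=\sum_i\xi_i\in X$. We claim that every state with $\Sigma\xi=0$ is null. For a type $b$, let $U_b$ be the space of $u\in X_b$ such that $u_{[i]}-u_{[j]}$ is null for one, and hence every, pair of distinct $b$-units. Put $U=U_A\oplus U_B$. If a null state has at most six nonzero entries, each entry lies in $U$: exchange it with a zero entry of the same type and subtract.

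Given $u\in U_b$, choose a ring in which $i$, $j$ and their four neighbors are distinct and the neighbors of $i$ have a prescribed type $b'$. The null state $M_\pi(u_{[i]}-u_{[j]})$ has at most six nonzero entries, and its entries include $Fu$ and $P_{b'}G^\pm u$. So $U$ is $\cA$-invariant. Since $\iota\in U$, we have $U=X$, which proves the claim.

Whether a state is null thus depends only on its sum. Let $W$ be the subspace of those $w\in X$ for which the states with sum $w$ are null in every large population. From (\ref{eq:M}),
\begin{equation}\label{eq:sum}
\Sigma M_\pi\xi=\sum_i\big(F+P_{c(\pi^{-1}(i))}G^++P_{c(\pi(i))}G^-\big)\xi_i.
\end{equation}
Apply this to $u_{[i]}-u_{[j]}$ in a ring where one neighbor of $j$ has type $B$ and the other three neighbors of $i$ and $j$ have type $A$. By (\ref{eq:null}),
\begin{equation}\label{eq:move}
(P_A-P_B)G^\pm X\subset W.
\end{equation}
Put $D=F+P_A(G^++G^-)$. Then (\ref{eq:sum}) gives $\Sigma M_\pi\xi\equiv D\Sigma\xi$ modulo $W$, and (\ref{eq:null}) gives $DW\subset W$ and $D\iota\in W$. Writing $[u]$ for the class of $u$ in $X/W$, we obtain:

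\smallskip
{\bf C1}. If $D\Sigma\xi(0)\in W$, then $[\Sigma\xi(t)]$ is constant.

\medskip
\noindent Step 2. We describe the equilibria.

Define
\[
E=\big\{e\in X:\ G^+e_A=G^+e_B,\ \ G^-e_A=G^-e_B,\ \ Fe+(G^++G^-)e_A=0\big\}.
\]
For $e\in E$, the state $\bar e$ with $e_A$ at every $A$-unit and $e_B$ at every $B$-unit is stationary for all $\pi$. Also,
\begin{equation}\label{eq:De}
De_A=0,\qquad De_B=(P_A-P_B)(G^++G^-)e_A\in W.
\end{equation}
Put $E_0=E\cap X_B$. If $u\in E_0$, then $Fu=G^\pm u=0$, so $u_{[i]}$ is stationary. Since $u_{[i]}-u_{[j]}$ is null, $o(u)=0$, and then $u_{[i]}$ itself is null. Hence
\begin{equation}\label{eq:E0}
o(E_0)=0,\qquad E_0\subset W.
\end{equation}

In each large population, fix a periodic signal whose period contains every ring, and call it the \emph{mixing signal}. If a solution converges to $\eta$ under this signal, then $M_\pi\eta=0$ for every ring $\pi$. Given distinct units $j,j'$ and a type $b$, choose a third unit $i$ of type $b$. Compare two rings in which $i$ has the same predecessor and has successor $j$ or $j'$. This gives $P_bG^+\eta_j=P_bG^+\eta_{j'}$. Thus $G^+\eta_j$ is independent of $j$, and likewise $G^-\eta_j$. It follows that $\eta_i+\eta_j\in E$ whenever $i$ has type $A$ and $j$ has type $B$. We conclude:

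\smallskip
{\bf C2}. Let $\eta$ be the limit of a solution under the mixing signal. Its averages over the two types are the components of an element of $E$. Its entries at any two $B$-units differ by an element of $E_0$.

\medskip
\noindent Step 3. We show that there is $\Theta\in P_A\cA P_A$ with
\begin{equation}\label{eq:Theta}
[\Theta e_A]=[e_B]\qquad\text{for all }e\in E.
\end{equation}

Fix a large population and distinct $B$-units $i,j$. Run the mixing signal from the null state $\xi(0)=(e_B)_{[i]}-(e_B)_{[j]}$. The solution is linear in $e$, so we regard its entries as elements of $\Hom(E,X)$. Consider the subspaces
\[
\cU=\{e\mapsto Te_A:\ T\in\cA\},\qquad \cU'=P_A\cU+\Hom(E,W).
\]
By the definition of $E$, the maps $e\mapsto Fe_B$ and $e\mapsto G^\pm e_B$ belong to $\cU$. So the entries of each $M_\pi\xi(0)$ belong to $\cU$. Since $\cU$ is $\cA$-invariant, the entries of $\xi(t)-\xi(0)$ belong to $\cU$ as well. Therefore $G^\pm\xi_n(t)\in\cU$ for every unit $n$. By (\ref{eq:move}), both $P_AG^\pm\xi_n(t)$ and $P_BG^\pm\xi_n(t)$ belong to $\cU'$. Equation (\ref{eq:M}) now gives
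\[
\dot\xi_i-D\xi_i\in\cU'.
\]
The space $\cU'$ is $D$-invariant, because $DP_A=P_ADP_A$ and $DW\subset W$. It contains $D\xi_i(0)$ by (\ref{eq:De}). Hence $\xi_i(t)-\xi_i(0)\in\cU'$ for all $t$, and the same holds for $j$.

By C2 and (\ref{eq:E0}), $\xi_i(\infty)-\xi_j(\infty)\in\cU'$. So $\xi_i(0)-\xi_j(0)$, which is the map $e\mapsto2e_B$, belongs to $\cU'$. This is (\ref{eq:Theta}).

\medskip
\noindent Step 4. We bound the operators on $X$ that switching can realize.

We use an elementary fact. If all members of a matrix semigroup have spectral radius at most one, then so do all members of its absolutely convex hull. Indeed, the hull is a semigroup on which the trace is bounded, and a matrix whose powers have bounded traces has no eigenvalue outside the closed unit disc.

In a large population, consider the operators $g\Phi$, where $g$ is a relabeling and $\Phi$ is the transition matrix of a ring word. They form a semigroup, since conjugating by a relabeling maps ring words to ring words. If $g^n=I$, then $(g\Phi)^n$ is the transition matrix of a ring word, so its powers converge on $\cZ$. Thus:

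\smallskip
{\bf C3}. Every member of the absolutely convex hull of the operators $g\Phi$ has spectral radius at most one on $\cZ$.
\smallskip

Now let $S$ be any population, and let $\Phi=(\Phi_{ij})$ be the transition matrix of any word on $S$, not necessarily a ring word. Let $I,J\subset S$ be nonempty sets of equal size, each containing units of one type. We call
\[
T=\frac1{|I|}\sum_{i\in I}\sum_{j\in J}\Phi_{ij}
\]
a \emph{transfer operator}, and extend it by zero to an operator on $X$. Let $\cK$ be the absolutely convex hull of all finite products of transfer operators. It is a semigroup, and we claim:

\smallskip
{\bf C4}. $\cK$ is a neighborhood of zero in $\cA$, and all its members have spectral radius at most one.
\smallskip

Clearly $\cK\subset\cA$. Take $|I|=|J|=1$ and $\Phi=e^{tM_\pi}$, with $\pi$ a ring on three units. By analyticity, the span of $\cK$ contains the blocks of the identity and of $M_\pi$. These include all $P_b$, $FP_b$ and $P_{b'}G^\pm P_b$. The span is an algebra, so it equals $\cA$. An absolutely convex spanning set is a neighborhood of zero, which proves the first assertion.

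For the second assertion, it suffices to treat a product $T_q\cdots T_1$ of transfer operators. We may assume that their input and output types match cyclically, since otherwise the square of the product is zero. Let $n$ be a large common multiple of the sizes of their index sets. Take a population $\hat S$ with $n'n$ units of each type, where $n'$ is a sufficiently large constant depending only on $T_1,\dots,T_q$.

A \emph{pattern} is a function $\sigma:\hat S\to\{0,1,-1\}$ that is supported on units of one type and takes each of the values $\pm1$ exactly $n$ times. Define
\[
\In_\sigma u=(\sigma_iu)_{i\in\hat S},\qquad \Out_\sigma\xi=\frac1{2n}\sum_i\sigma_i\xi_i .
\]
By Step 1, the image of $\In_\sigma$ lies in $\cZ$. For patterns $\sigma,\sigma'$ of the same type, let $\Gamma_\pm$ be the average of all relabelings that carry $\sigma$ to $\pm\sigma'$. The two averages agree off the support of $\sigma'$. On that support, they place the means of $\xi$ over $\{\sigma=1\}$ and $\{\sigma=-1\}$ in opposite positions. Therefore
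\begin{equation}\label{eq:reset}
\tfrac12(\Gamma_+-\Gamma_-)=\In_{\sigma'}\Out_\sigma .
\end{equation}

Consider one factor $T$, with data $(S,\Phi,I,J)$. Put $\nu=n/|I|$, and identify part of $\hat S$ with $S\times\mathbb Z_\nu\times\{\pm1\}$, preserving types. For each permutation $\pi$ of the word, mark one unit in each cycle and set
\[
\tilde\pi(i,x,\epsilon)=\big(\pi(i),\ x+\mathbf 1_{\{i\text{ marked}\}},\ \epsilon\big).
\]
Place the remaining units of $\hat S$ on one further cycle. Let $\tilde\Phi$ be the transition matrix of this lifted word. A state with entries $\epsilon\xi_i$ at $(i,x,\epsilon)$ and zero elsewhere keeps this form, and $\xi$ evolves as on $S$. So the patterns $\sigma_I=\epsilon\mathbf 1_{\{i\in I\}}$ and $\sigma_J=\epsilon\mathbf 1_{\{i\in J\}}$ satisfy $\Out_{\sigma_I}\tilde\Phi\,\In_{\sigma_J}=T$.

Each $\tilde\pi$ has at most $2|S|+1$ cycles. Changing one value in each cycle turns it into a ring $\hat\pi$. Let $\hat\Phi$ be the transition matrix of the resulting ring word, with the same holding times. The difference $M_{\hat\pi}-M_{\tilde\pi}$ has $O(1)$ nonzero blocks as $n\to\infty$, and both generators are bounded in the $\ell^1$ and $\ell^\infty$ operator norms. Duhamel's formula shows that $\hat\Phi-\tilde\Phi$ is $O(1)$ as a map from $\ell^\infty$ to $\ell^1$. Consequently
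\[
T^{(n)}:=\Out_{\sigma_I}\hat\Phi\,\In_{\sigma_J}=T+O(1/n).
\]

Do this for every factor. After each $\hat\Phi$, apply the operator (\ref{eq:reset}) from its output pattern to the input pattern of the next factor, cyclically. The composite belongs to the hull in C3. It preserves the image of the first input map, which lies in $\cZ$, and acts there as $T_q^{(n)}\cdots T_1^{(n)}$. This product therefore has spectral radius at most one. Letting $n\to\infty$ in the fixed space of operators on $X$ proves C4.

\medskip
\noindent Step 5. We derive the contradiction.

For $r\in\R$, define $\cP(r):E\to X/W$ by
\[
\cP(r)e=[e_A]+r[e_B].
\]
Let $r=l/k$ for a large population. Run the mixing signal from $k\iota_{[i]}$ and average the limit over each type. By C1 and C2, this gives $e\in E$ with $\cP(r)e=[\iota]$ and $o(e_B)=1/r$. If $\cP(r)e=0$, then $\bar e$ is null and stationary, so $o(e_B)=0$. Hence:

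\smallskip
{\bf C5}. For every rational $r>0$, the equation $\cP(r)e=[\iota]$ is solvable, and all its solutions satisfy $o(e_B)=1/r$.
\smallskip

By C4, choose $C_0>0$ with $\Theta\in C_0\cK$. The rank of $\cP(r)$ is maximal for all but finitely many $r$. Fix a rational $r_0$ of maximal rank with
\begin{equation}\label{eq:r0}
0<r_0<\frac1{2C_0},
\end{equation}
and a large population with $l/k=r_0$. Let $X_0=\{u\in X_A:[u]\in\range\cP(r_0)\}$.

For $u\in X_0$, put $u$ at every $A$-unit and zero at every $B$-unit. This state differs from some $\bar e$ by a null state, so it converges under the mixing signal. Let $\Lambda u\in E$ be given by the type averages of the limit. By (\ref{eq:De}), $Du\in W$, so C1 gives
\[
\cP(r_0)\Lambda u=[u].
\]
On $X_0$, the map $P_A\Lambda$ is a limit of transfer operators, with $I=J$ the set of all $A$-units. The restrictions of members of $\cK$ to $X_0$ form an absolutely convex neighborhood of zero in their finite-dimensional span. The closure of such a set is contained in twice the set. So there is $\Pi\in2\cK$ that agrees with $P_A\Lambda$ on $X_0$.

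Choose $e^0$ with $\cP(r_0)e^0=[\iota]$. We show by induction that $e^{n+1}=\Lambda\Theta e^n_A$ is well defined, and that
\begin{equation}\label{eq:chain}
\cP(r_0)e^{n+1}=[e^n_B],\qquad o(e^n_B)=r_0^{-n-1}.
\end{equation}
Suppose that $e^0,\dots,e^n$ have been constructed, and put $\psi(\delta)=\sum_{j=0}^n\delta^je^j$. Then
\[
\cP(r_0-\delta)\psi(\delta)=[\iota]-\delta^{n+1}[e^n_B].
\]
By C5, $[e^n_B]\in\range\cP(r_0-\delta)$ for small rational $\delta\ne0$. The rank is constant near $r_0$, so the pseudoinverse $\cP(r)^\dagger$, for any fixed inner products, is continuous there. Letting $\delta\to0$ gives $[e^n_B]\in\range\cP(r_0)$. By (\ref{eq:Theta}), $\Theta e^n_A\in X_0$, and the first identity of (\ref{eq:chain}) follows.

Moreover, $\psi(\delta)+\delta^{n+1}\cP(r_0-\delta)^\dagger[e^n_B]$ solves the equation in C5 at $r=r_0-\delta$. Hence
\[
\sum_{j=0}^n\delta^jo(e^j_B)=\frac1{r_0-\delta}+O(|\delta|^{n+1})
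\]
for small rational $\delta$. Comparing coefficients gives the second identity.

By construction, $e^n_A=(\Pi\Theta)^ne^0_A$. Since $\Pi\Theta\in2C_0\cK$, C4 gives $\limsup_n\|e^n_A\|^{1/n}\le2C_0$. By (\ref{eq:E0}), $o(e_B)$ is a linear function of $e_A$ on $E$. Thus (\ref{eq:chain}) implies $1/r_0\le2C_0$, contradicting (\ref{eq:r0}). \hfill$\square$

\subsection{Nonlinear Flows}\label{sec:nonlinear}

To apply Lemma \ref{lem:main} to a nonlinear solver, we must differentiate its limit with respect to the data. The next lemma justifies this by a weighted estimate of Lyapunov--Perron type. It assumes neither hyperbolicity nor invertibility.

\begin{lem}\label{lem:diff}
Let $\Psi$ be a $C^2$ map on an open subset of a Euclidean space, and let $u_{n+1}(\zeta)=\Psi(u_n(\zeta))$ be defined for all $n\ge0$ and all small $\zeta\in\R$. Suppose that
\[
u_0(\zeta)=u_0(0)+\zeta\xi_0+O(|\zeta|^{1+\alpha}),\qquad
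\|u_n(\zeta)-u_\infty(\zeta)\|\le C\rho^n,
\]
where $0<\alpha\le1$, the constants $C$ and $\rho\in(0,1)$ are independent of $\zeta$, and $u_\infty(0)$ is in the domain of $\Psi$. Then $\xi_n=u_n'(0)$ has a limit $\xi_\infty$, and
\[
u_\infty(\zeta)=u_\infty(0)+\zeta\xi_\infty+O(|\zeta|^{1+\alpha/2}).
\]
\end{lem}

\noindent{\em Proof.}
Put $J=D\Psi(u_\infty(0))$. Decompose vectors as $v=v^c+v^u$ along the spectral subspaces of $J$ for eigenvalues of modulus at most one and greater than one. Choose $\beta>1$ below all the moduli in the second group. Then choose $\kappa>1$ and $\epsilon>0$ with
\[
\kappa^2\le\rho^{-\alpha/4},\qquad 1+3\epsilon\le\kappa,\qquad \kappa^2+2\epsilon\le\beta.
\]
Use a norm with $\|v\|=\max\{\|v^c\|,\|v^u\|\}$, $\|Jv^c\|\le(1+\epsilon)\|v^c\|$ and $\|Jv^u\|\ge\beta\|v^u\|$.

Let $\omega\in\{\kappa,\kappa^2\}$. Suppose that $\|v_{n+1}-Jv_n\|\le\epsilon\|v_n\|+b\omega^n$ and that $K=\sup_n\omega^{-n}\|v_n\|$ is finite. Then
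\[
\|v^c_{n+1}\|\le\big((\omega-\epsilon)K+b\big)\omega^n,\qquad
\beta\|v^u_n\|\le\big((\beta-\epsilon)K+b\big)\omega^n.
\]
Taking suprema gives
\begin{equation}\label{eq:LP}
K\le\max\{\|v_0\|,\,b/\epsilon\}.
\end{equation}

Take a closed ball about $u_\infty(0)$ on which $\|D\Psi-J\|\le\epsilon$. By uniform convergence, after discarding finitely many $n$ and shrinking the range of $\zeta$, all $u_n(\zeta)$ lie in this ball. The assumed form of $u_0$ is preserved. Apply (\ref{eq:LP}) to the bounded sequence $\Delta_n=u_n(\zeta)-u_n(0)$, with $\omega=\kappa$ and $b=0$. This gives $\Delta_n=O(\kappa^n|\zeta|)$, and hence $\xi_n=O(\kappa^n)$.

The remainder $v_n=\Delta_n-\zeta\xi_n$ satisfies $v_{n+1}=D\Psi(u_n(0))v_n+O(\kappa^{2n}\zeta^2)$. Applying (\ref{eq:LP}) with $\omega=\kappa^2$ gives $v_n=O(\kappa^{2n}|\zeta|^{1+\alpha})$. Therefore
\[
\Big\|\xi_n-\frac{u_\infty(\zeta)-u_\infty(0)}{\zeta}\Big\|
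=O\big(\rho^n/|\zeta|+\rho^{-\alpha n/4}|\zeta|^\alpha\big).
\]
Using $\zeta=\rho^{n/2}$ at indices $n$ and $n+1$ shows that $\xi_{n+1}-\xi_n=O(\rho^{\alpha n/4})$. So $\xi_n$ converges at this rate. For arbitrary small $\zeta$, choosing $n$ with $\rho^{(n+1)/2}<|\zeta|\le\rho^{n/2}$ gives the expansion. \hfill$\square$

\medskip
\noindent{\em Proof of Proposition \ref{prop:message}.}
Let the two lists have data $(H,z)$ and $(H',z')$, and common limit message $\theta$.

\smallskip
\noindent Step 1. We glue the two limit states.

Cut each mirrored ring at the edge between its first and last nodes. Call the resulting paths units of type $A$ and $B$. Given a population and a permutation $\pi$, join the last node of unit $i$ to the first node of unit $\pi(i)$. The identity permutation gives disjoint mirrored rings, and a permutation with one cycle gives a single ring.

Let $s^*$ be the network state in which each unit has the limit state of its own mirrored ring. By symmetry and uniqueness of solutions, both end nodes of every unit present the pair $(a_1,\theta)$ to their neighbors. So $s^*$ is an equilibrium for every $\pi$. It is also in the closure of the reachable set, as one sees by holding the identity permutation for a long time.

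By (\ref{eq:exp}), the estimates in $s^*$ solve the least squares problem of the whole population. Let $y_0$ be an estimate in an $A$-unit. It satisfies the normal equations of $a$ and of the population, hence also those of $a'$. Thus
\[
\cY(a)=y_0+\ker H,\qquad \cY(a')=y_0+\ker H'.
\]
Suppose that these sets differ. Exchanging the lists if necessary, there are a vector $v$ and a row $h^\top$ of $H'$ with $Hv=0$ and $h^\top v=1$.

\smallskip
\noindent Step 2. We show that the linearization at $s^*$ contradicts Lemma \ref{lem:main}.

Give each $B$-unit an additional constant coordinate $\zeta$, meaning that both halves of the unit have right-hand side $z'+\zeta H'v$. The equation $a_1$ is unchanged, since $Hv=0$. Apply Lemma \ref{lem:diff} to the time-$\tau$ map of one such mirrored ring. Its limit state, including the new coordinate, has the form
\begin{equation}\label{eq:iota}
s_B(\zeta)=s_B(0)+\zeta\iota+O(|\zeta|^{3/2}).
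\end{equation}

The vector field of a unit depends on its own state and on two incoming messages. At $s^*$ both messages equal $\theta$, so its partial derivatives depend only on the type of the unit. By the chain rule, the linearization at $s^*$ has the form (\ref{eq:M}), with $F$ and $G^\pm$ independent of the population. Let $o$ be the functional $h^\top x$ at the first node of a $B$-unit.

Take a large population and a ring signal. In $s^*$, replace the state of one $B$-unit $i$ by $s_B(\zeta)$. The new state is in the closure of the reachable set for the perturbed data. The normal equations are now
\[
kH^\top(Hy-z)+lH'^\top(H'y-z')=\zeta H'^\top H'v.
\]
Their solution set is $y_0+(\zeta/l)v+(\ker H\cap\ker H')$. So every limit estimate satisfies
\begin{equation}\label{eq:out}
h^\top x(\infty)=h^\top y_0+\zeta/l.
\end{equation}

Let $u_0(\zeta)$ be the state after the initial word of the signal, and let $\Psi$ be the map of one period. By (\ref{eq:iota}) and (\ref{eq:exp}), Lemma \ref{lem:diff} applies with $\alpha=1/2$. The linearized solution from $\iota_{[i]}$, sampled once per period, therefore converges to $\xi_\infty=u_\infty'(0)$.

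Each $u_\infty(\zeta)$ is the limit of a trajectory, so it is an equilibrium for every $\pi$ in the period. Differentiating gives $M_\pi\xi_\infty=0$ for these $\pi$. Hence the linearized solution also converges between the sampling times. Differentiating (\ref{eq:out}) shows that $o$ takes the value $1/l$ at every $B$-unit of $\xi_\infty$. This contradicts Lemma \ref{lem:main}. \hfill$\square$

\section{Discrete-time Algorithms}\label{sec:disc}

Replace $\dot s_i$ by $s_i(t+1)-s_i(t)$ in the definitions of a protocol and of a linear protocol. Take $\tau=1$ and integer holding times. The linear protocols now include gradient tracking with a fixed step size \cite{diging,yang} and the algorithm of \cite{wzmc}, with fixed equal edge weights on rings.

\begin{thm}\label{thm:3}
With these conventions, Theorems \ref{thm:1} and \ref{thm:2} hold in discrete time.
\end{thm}

\noindent{\em Proof.}
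In Lemma \ref{lem:main}, replace $e^{tM_\pi}$ by $(I+M_\pi)^t$. Analyticity was used to obtain $M_\pi$ from transition matrices in Steps 1 and 4. It is replaced by the identity $M_\pi=(I+M_\pi)-I$, where $I$ corresponds to the empty word. The invariance statements in Steps 1 and 3 follow by induction on $t$, and Duhamel's formula becomes a telescoping sum. The rest of the lower-bound proofs is unchanged, since neither lemma inverts a transition map.

For the upper bound, replace $(Q_i,q_i)$ at each step by its average over $i$ and its two neighbors, and set
\[
x_i(t+1)=x_i(t)+\frac{q_i(t)-Q_i(t)x_i(t)}{1+\|Q_i(t)\|_F^2}.
\]
The averaging contracts exponentially on switching rings. On the row space of $H$, the limit matrix $I-\bar Q/(1+\|\bar Q\|_F^2)$ has eigenvalues in $[1/2,1)$. They are bounded away from $1$ on compact sets of constant rank. The argument for (\ref{eq:normal}) then applies. \hfill$\square$

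\section{Further Discussions}\label{sec:further}

\subsection{Several Equations per Node}

Suppose that node $i$ holds a block $H_iy=z_i$, with $H_i$ from a given family $\mathcal H$ of matrices with $m$ columns. Define linear protocols as before, with blocks in place of rows. Lemma \ref{lem:main} identifies exactly when a linear flow can be designed independently of the network size.

\begin{prop}\label{prop:blocks}
In continuous time, there is a linear protocol whose state converges, with least squares estimates, for all $N$, all such data and all ring signals, if and only if all matrices in $\mathcal H$ have the same kernel.
\end{prop}

\noindent{\em Proof.}
Suppose that $H,H'\in\mathcal H$, $Hv=0$, and $h^\top v=1$ for a row $h^\top$ of $H'$. Repeat the proof of Theorem \ref{thm:2} with $H$ in place of $h^{(1)}$, and with one node holding $(H',\zeta H'v)$ in the middle of each $B$-unit. Every least squares solution has $h^\top y=1/l$, so Lemma \ref{lem:main} excludes the protocol.

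Conversely, suppose that the kernels agree, and put $Q_i=H_i^\top H_i$. Use the zero-gradient-sum flow of \cite{lutang} on the common row space:
\[
\dot x_i=Q_i^\dagger\sum_{j\sim i}(x_j-x_i),\qquad x_i(0)=H_i^\dagger z_i.
\]
Let $y^*$ be the least squares solution of minimum norm. The flow preserves $\sum_iQ_i(x_i-y^*)=0$. The function $\sum_i(x_i-y^*)^\top Q_i(x_i-y^*)$ has derivative $-2\sum\|x_i-x_j\|^2$, summed over the edges. On the preserved set, this derivative is negative definite in the errors for each of the finitely many rings. So $x_i\to y^*$ exponentially. \hfill$\square$

\subsection{Normalized Rows}

The zero equation in the proof of Theorem \ref{thm:1}(i) is not the source of the quadratic cost. Suppose that $m\ge2$ and that Definition \ref{def} is imposed only on data with unit rows. Proposition \ref{prop:message} still holds for such lists, since its proof perturbs only $z$. Let $a_1$ be the equation $y_m=0$, followed by the normalized equations of $[I_r\ \,Y\ \,0]\,y=z$, where $r=\lfloor m/2\rfloor$ and $Y\in\R^{r\times(m-1-r)}$. The same argument gives $\min\{d,p\}\ge\lfloor m^2/4\rfloor$.

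\subsection{Scope of the Hypotheses}

The results concern protocols whose entire state converges. They do not cover methods that use a running clock to send a long vector in pieces, such as \cite{scalar,sliu}. They also do not cover node identifiers or memory attached to individual links.

Theorem \ref{thm:1} further uses correctness on rank-deficient data and locally uniform exponential convergence after a partition. It therefore does not exclude diminishing gains, or adaptive schemes whose convergence lacks this uniformity. Theorem \ref{thm:2} uses neither of these further hypotheses.

\section{Conclusions}\label{sec:concl}

For smooth, anonymous, time-invariant protocols, the uniform exponential guarantee of Definition \ref{def} requires states and messages of dimension $\Theta(m^2)$, whereas $2m$ suffices on a fixed graph. If the limit messages are continuous in the data, averaging the normal equations has exactly the minimum message dimension. For $m\ge2$, no linear protocol in the model has convergent states and correct estimates on switching rings of all sizes. The failure observed for the A-H-U flow therefore cannot be repaired by another size-independent linear design. Two questions remain open: whether the continuity hypothesis can be dropped from Theorem \ref{thm:1}(ii), and what dimension a nonlinear protocol needs when it is required to work only for matrices of full column rank.

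\end{document}
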